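\documentclass[11pt,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{The multi-agent rendezvous problem without connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider $N$ identical agents in $\R^d$, $d\geq 2$, which move at unit speed and perceive one another only within unit distance. Suppose that they work in synchronous rounds from a common starting time, make private random choices and can store real numbers. We prove that from \emph{every} initial configuration of diameter at most $D$, where $D\geq1$, they can all meet at one point in expected time $O(D+D^d/N)$. The visibility graph need not be connected, and the agents need no compass and no knowledge of $N$ or $D$. The bound holds for agents which only observe positions, if computation is free. It also holds with $O(1)$ operations per agent and round, if an agent can pick out the highest-priority message displayed by its neighbors. We prove a matching lower bound, valid even for labelled agents with unlimited local communication. In particular, for $N\to\infty$ agents placed at random in a disc of radius $n\to\infty$, the optimal meeting time is $\Theta(n+n^2/N)$, which answers a version of a question of Hegarty, Martinsson and Zhelezov. The agents can also stop once they have met, provided they are told $D$ or the initial visibility graph is known to be connected.
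\end{abstract}

\maketitle

\setcounter{section}{-1}

\section{Notation}\label{sect:notation}

The dimension $d\geq 2$ is fixed. All constants, including those implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on $d$. We write $B_r(x)$ for the open Euclidean ball of radius $r$ about $x$, and $\omega$ for the volume of $B_1(0)$. The abbreviations a.s.\ and a.a.s.\ mean ``with probability one'' and ``with probability tending to one''.

We use the Chernoff bound in the following form. If $X$ is a sum of independent indicator variables and $\E[X]\leq\mu$, then
\begin{equation}\label{eq:chernoff}
\Prob(X\geq 2\mu)\leq e^{-\mu/3}.
\end{equation}

\section{Introduction}\label{sect:intro}

Imagine a party of walkers scattered over a plain in thick fog. They have no map and no compass, and they do not know how many they are or how far apart. All they have is a plan agreed in advance, the same for everyone. Does a large party reassemble faster than a small one? It has more people to do the searching, but it also has more people to be found, and nobody is in charge. We will show that, in the models described below, these two difficulties cost only a constant factor. The party can reassemble in the same order of time as it would need to comb the area, had it been together from the outset.

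\medskip

Rendezvous search for two players was formalised by Alpern \cite{A}. For two identical randomised agents in the plane, with unit visibility and unknown initial distance $D$, expected time $O(D^2)$ is attainable \cite{OIB}. The standard model for many agents goes back to Ando, Oasa, Suzuki and Yamashita \cite{AOSY}. The agents are identical points, each of which sees the positions of those within unit distance, and the resulting \emph{visibility graph} is assumed to be connected. Deterministic agents without memory can then gather in $O(D^2)$ rounds, where $D$ is the Euclidean diameter of the configuration \cite{CHJ}. In the plane, $O(D)$ rounds suffice if they agree on one axis and see somewhat further than is needed for connectivity \cite{PS}. For disconnected configurations, Pelc and Yadav \cite{PY} determined when deterministic agents with compasses can gather at all. If such agents start simultaneously and out of sight of one another, they cannot.

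Our starting point is the paper of Hegarty, Martinsson and Zhelezov \cite{HMZ}. They place $N$ agents independently and uniformly in a disc of radius $n$, allow randomness and certain kinds of local communication, and charge for computation as well as for movement. They prove that the agents can a.a.s.\ merge in time $O(n)$ when $Cn^2\log n<N=o(n^3)$. The lower bound on $N$ makes the visibility graph connected. The upper bound and the shape of the disc are used to elect a leader along the boundary. The question they rank first \cite[Question 3.1]{HMZ} is whether merging is possible when $N=o(n^2\log n)$, and if so how quickly. They pose it both for their own agents and for non-communicating agents with unlimited storage, and they expect a negative answer. They also ask about denser configurations, other regions, higher dimensions and non-uniform configurations.

Behind all of these lies one problem: how long do $N$ agents need if nothing is assumed about their configuration except its diameter? We show that the answer is
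\begin{equation}\label{eq:answer}
\Theta\left(D+\frac{D^d}{N}\right)
\end{equation}
for all $N\geq2$ and $D\geq1$, and that a single algorithm, which knows neither parameter, achieves it. Our agents are randomised, start simultaneously, work in synchronous rounds and keep exact track of their own movements. We treat two kinds.

\head{Silent agents} see the positions of their neighbors and nothing else. As in the classical literature, only rounds are counted.

\head{Signalling agents} can display a message, and receive the message of highest priority displayed nearby. They have $O(1)$ real registers and perform $O(1)$ operations per round, so computation is charged for.

\medskip

The upper bound is Theorem \ref{thm:main} and the lower bound is Theorem \ref{thm:lower}. Here are two consequences in the plane, valid for both kinds of agent.

(a) For $N\to\infty$ random agents in a disc of radius $n\to\infty$, the optimal meeting time is a.a.s.\ $\Theta(n+n^2/N)$. Linear time is therefore possible exactly when $N=\Omega(n)$, at which point the density may be as low as order $1/n$. This answers the non-communicating version of \cite[Question 3.1]{HMZ}, with running time understood as the time until all agents are at one point. If they are told $n$ up to a constant factor, they can also stop there.

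(b) From any connected configuration of diameter at most $D$, where $D\geq1$, the agents can meet and stop in expected time $O(D)$, whatever its shape, density or graph diameter. This settles the analogues, for our agents, of \cite[Questions 3.2, 3.4 and 3.6]{HMZ}.

The agents of \cite{HMZ} have bounded memory and no clocks, so our theorem does not formally contain theirs. Nor does it say anything about the memoryless agents of \cite{AOSY,CHJ}.

\medskip

For $d=2$, the quantity \eqref{eq:answer} is known as the time needed by $N$ searchers who start \emph{together} to find a \emph{stationary} target at distance $D$; see Feinerman, Korman, Lotker and Sereni \cite{FKLS}. Our task is to assemble such a search party in no more time than it will need for its search. The obvious approach is to let each group search until it has doubled in size. At constant density this takes the same time for every doubling, and so loses a logarithmic factor. A logarithmic loss is in fact unavoidable in the related problem where a single agent has to find and wake the others \cite{GHLM}. We avoid it by using the birthday paradox. Two groups of $k$ agents at distance $r$ can find each other in time $O(r+r^d/k^2)$, rather than $O(r+r^d/k)$, if one spreads out while the other searches. Thus the search times decrease geometrically from one scale to the next, while the travel times increase geometrically, and both have a sum of the right order. A pigeonhole argument at each scale takes the place of any assumption on the configuration.

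Several ingredients are borrowed. Growing clusters in stages, discarding the undersized ones and collecting the leftovers at the end is the plan of the gossip algorithm of Haeupler and Malkhi \cite{HM} for complete networks. Choosing at random between waiting and searching goes back to Anderson and Weber \cite{AW}, and leaving one agent behind as a marker is a device used in \cite{PY}. It is also known that agents can communicate by moving \cite{DDPS,BDP}. We give a version of this with constant overhead, suited to our setting.

Section \ref{sect:upper} contains the precise assumptions and the algorithm, and Section \ref{sect:lower} the lower bound. Section \ref{sect:discuss} takes up a conjecture from \cite{HMZ} on the cost of computation, and poses some questions.

\section{Rendezvous from an arbitrary configuration}\label{sect:upper}

Two lemmas will be needed. The first describes how a team searches a ball. The second will allow an observer to tell apart the movements of identical agents.

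\begin{lemma}\label{lem:sweep}
There is a constant $C_1$ with the following property. For every real $\rho\geq1$ and integer $k\geq1$ there are $k$ closed walks from the origin, with steps of length at most one, such that

(i) each walk has at most $C_1(\rho+\rho^d/k)$ steps and stays within distance $C_1\rho$ of the origin,

(ii) every $x$ with $|x|\leq\rho$ is at distance less than one from a vertex of some walk.

\noindent Any given vertex of any of the walks can be computed in $O(1)$ arithmetic operations.
\end{lemma}

\begin{proof}
Take the cubic grid centered at the origin with spacing $1/d$ and $L=2\lceil d\rho\rceil+1$ points along each side. Every $x$ with $|x|\leq\rho$ is within $\sqrt d/(2d)<1$ of a grid point. Traverse the grid by the usual back-and-forth Hamilton path, whose $i$th vertex is read off from the $d$ digits of $i$ in base $L$. Cut this path into $k$ consecutive pieces, possibly empty, of at most $\lceil L^d/k\rceil$ vertices each. Each walk goes straight to the start of its piece, follows it, and returns straight to the origin.
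\end{proof}

When $k$ numbered agents with common coordinate axes follow these walks from a point $b$, we say that they \emph{sweep to radius $\rho$} about $b$.

\begin{lemma}\label{lem:decode}
Let $I$ be a finite set and $q\geq0$. For $a\in I$, let $x^a,m_0^a,\dots,m_q^a\in\R^d$ be fixed, and let the $u^a$ be independent random vectors in $\R^d$, each with a density. Put
\begin{equation}\label{eq:dance}
y_i^a=x^a+u^a+m_i^a\quad(0\leq i\leq q),\qquad z^a=x^a-u^a,\qquad
c^a=\frac{z^a+2\sum_{i=0}^q y_i^a}{2q+3}.
\end{equation}
Then a.s.\ the equation
\begin{equation}\label{eq:check}
(2q+3)\,c^a=z^b+2\sum_{i=0}^q y_i^{a_i}
\end{equation}
holds if and only if $a=b=a_0=\dots=a_q$.
\end{lemma}

\begin{proof}
If all indices agree, \eqref{eq:check} is the definition of $c^a$. In general it says that
$(2q+1)u^a+u^b-2\sum_i u^{a_i}$ equals a certain non-random vector. If $b\neq a$, the total coefficient of $u^b$ is odd. If $b=a$ and some $a_i\neq a$, the total coefficient of $u^{a_i}$ is negative. In both cases some coefficient is non-zero, so the equation has probability zero. There are only finitely many choices of indices.
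\end{proof}

We now state what the agents can do. The first three assumptions apply to both kinds.

\head{Assumption 1:} There are $N\geq2$ agents, which are points in $\R^d$. They have no labels and run the same algorithm in synchronous rounds, all starting at time $0$. In each round an agent moves a distance of at most one. Several agents may occupy the same location, and may later separate. Two agents are \emph{neighbors} if their distance is less than one, and this defines the visibility graph.

\head{Assumption 2:} Each agent has a private orthonormal coordinate system, fixed for all time, with origin at its starting point. It always knows its own position in this system. The orientations of the systems are arbitrary. An agent is told nothing about $N$ or the configuration.

\head{Assumption 3:} An agent can store real numbers. An \emph{operation} is an arithmetic operation (including roots and integer parts), a comparison, or the private drawing of a uniformly random point from an interval or a ball.

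\head{Assumption 4 (signalling agents):} An agent stores $O(1)$ numbers and performs $O(1)$ operations per round. At the start of a round it may display a \emph{message}, consisting of a \emph{priority} together with $O(1)$ numbers and points of $\R^d$. Priorities are real numbers, or pairs of them ordered lexicographically. The agent then listens either to its own location or to the open unit ball around it, as it chooses. If any messages are displayed there, its own included, it receives a single one of highest priority. Points named in a message are received in the listener's coordinates. The agent has no other input.

\head{Assumption 4$'$ (silent agents):} There are no messages. At the start of a round an agent sees the set of occupied locations at distance less than one, without multiplicities or identities. Storage and computation are unrestricted.

\medskip

The \emph{meeting time} $\tau$ is the first time at which all the agents are at the same point.

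\begin{rem}\label{rem:stop}
Without further information the agents cannot be required to stop. Suppose that on some configuration they all stop for good by time $t$ with positive probability. Then on two sufficiently distant copies of that configuration they fail, with positive probability, ever to meet. Compare \cite{PY}.
\end{rem}

\begin{theorem}\label{thm:main}
Suppose Assumptions 1--3 hold, together with either Assumption 4 or Assumption 4$'$. There are a randomised algorithm $\mathcal A$ and a constant $C$ with the following properties. Let $N\geq2$, $D\geq1$ and $M=D+D^d/N$, and consider any initial configuration of $N$ agents with diameter at most $D$.

(i) The meeting time of $\mathcal A$ satisfies
\[
\E[\tau]\leq CM\qquad\text{and}\qquad \Prob(\tau>CM)\leq\frac{C}{\min\{N,D\}}.
\]

(ii) There is a variant of $\mathcal A$ for agents which are told $D$, and another for configurations whose initial visibility graph is connected, in which a.s.\ all agents stop for good, at the same point and in the same round. The time at which they stop obeys the bounds in (i).
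\end{theorem}

\begin{proof}
We work with signalling agents, and deal with silent ones at the end.

The algorithm runs in \emph{phases}, with parameter $T=2^{di}$ for $i=1,2,\dots$. Each phase lasts $O(T)$ rounds and has two steps.

\medskip
\noindent{\sc Step 1:} Try to bring a quarter of the agents together.

\noindent{\sc Step 2:} Let these agents fetch all the others.
\medskip

Step 1 is further divided into \emph{levels}. Every task is allotted a number of rounds which depends only on the phase and the level, and an agent which finishes early waits. Hence all agents are always at the same place in the timetable. Agents display nothing unless we say so.

At the start of a level, or of Step 2, the agents at one location form a \emph{cluster}, and that location is its \emph{base}. At the end of the level or step, all members of a cluster will walk to the same destination, which is their own base or the base of another cluster. Two facts follow. Agents which once belong to the same cluster always do so. Moreover, every base is the initial position of some agent, so the set of bases has diameter at most $D$.

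Suppose the agents at one location display fresh uniform priorities from $[0,1]$ and listen to that location. Then a.s.\ they all receive the message of the same agent. In this way they can, in one round, elect a member, draw a common random number or vector, or adopt common axes. They can also count themselves, as follows.

\begin{claim}\label{clm:roll}
In $O(\log T)$ rounds, any collection of clusters can simultaneously carry out a \emph{roll call}. In a cluster of $m$ agents this selects a \emph{crew} of $\kappa$ members, $1\leq\kappa\leq m$, numbers them $1,\dots,\kappa$, and makes $\kappa$ known to the whole cluster. For each cluster,
\[
\Prob\left(\kappa<\min\{m,T^d\}\right)\leq T^{-2d}.
\]
\end{claim}

\noindent\emph{Proof of Claim.}
Write $H=T^{4d}=2^h$. Each agent draws a uniform \emph{ticket} from $\{0,\dots,H-1\}$. A cluster with base $b$ draws a common vector $u$ uniformly from $B_{1/2}(0)$ and puts $y_\sigma=b+(\sigma+1)u/H$ for $0\leq\sigma<H$. A.s.\ all these points, over all clusters, are distinct.

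The holders of ticket $\sigma$ go to $y_\sigma$ and elect one of their number to the crew. It receives the number $1$, and each of them sets a counter to $1$. Then, for $l=1,\dots,h$, the holders of $\sigma$ go to $y_{\lfloor\sigma/2^l\rfloor}$. At most two subgroups arrive at each such point, distinguished by the parity of $\lfloor\sigma/2^{l-1}\rfloor$. The even and the odd subgroup announce their counters in two consecutive rounds, silence meaning zero. Crew members in the odd subgroup add the even counter to their numbers, and everybody adopts the sum of the two counters. By induction, the crew members at each point are numbered consecutively from $1$ and the counter is their total. Finally all return to $b$.

Thus $\kappa$ is the number of distinct tickets in the cluster. The probability of a repeated ticket among a fixed set of $\min\{m,T^d\}$ members is at most $T^{2d}/H=T^{-2d}$. This proves the claim.

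\medskip

We now describe Step 1. Its levels are $j=0,1,\dots,J$, where $J=(d-1)i$. Put
\begin{equation}\label{eq:param}
v_j=2^{dj},\qquad r_j=2^jT^{1/d},\qquad \rho_j=2^{j/2}T^{1/d},\qquad k_j=\frac{v_j^{3/4}}{16}.
\end{equation}
Then $r_j^d=Tv_j$, $\rho_j^d=Tv_j^{1/2}$, $r_J=T$ and $v_J=T^{d-1}$. At the start of a phase all clusters are \emph{active}. Level $j$ has three parts, in which only active clusters take part. The constant $s$ below will be chosen later.

\head{Step 1A:} Each cluster holds a roll call. If $\kappa<k_j$ it \emph{retires}, which means that it ceases to be active and waits at its base until Step 2. Each remaining cluster $A$ adopts common axes and draws a uniform priority $U_A\in[0,1]$. Its message consists of $U_A$ and its base.

\head{Step 1B:} The following \emph{attempt} is made $s$ times, independently. Each crew is divided into its odd-numbered and even-numbered halves, one of which is empty if $\kappa=1$. The cluster tosses a fair coin to decide which half are \emph{signposts} and which are \emph{searchers}. Each signpost walks to an independent uniform point in the ball of radius $2r_j$ about its base, and stands there displaying the message of its cluster. Once the signposts are in place, the searchers sweep to radius $\rho_j$ about their base. They listen to their unit balls, and each remembers the message of highest priority it has received during this level. Then everybody returns to base.

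\head{Step 1C:} In one round at its base, the cluster determines the message of highest priority among its own and those remembered by its members. All its members walk to the base named in that message.

\medskip

Only bases of active clusters are ever named. Hence nobody joins a retired cluster, and the number of active clusters cannot increase from one level to the next.

A non-empty half of a crew has at least $\kappa/3\geq k_j/3$ members. By Lemma \ref{lem:sweep}, a sweep therefore takes at most $C_1(\rho_j+48Tv_j^{-1/4})$ rounds. The walk in Step 1C has length at most $C_1\rho_j+1+2r_j$. So Step 1 can be allotted
\begin{equation}\label{eq:time}
\sum_{j=0}^J O\left(\log T+r_j+Tv_j^{-1/4}\right)=O(T)
\end{equation}
rounds.

\medskip

In Step 2 every cluster, retired or not, holds a roll call, adopts common axes and draws a uniform $U\in[0,1]$. Its message consists of the priority $(\kappa,U)$ and its base. Crew member $1$ stays at the base and listens to its unit ball. If $\kappa\geq2$, the other $\kappa-1$ crew members display the message while sweeping to radius
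\[
R(\kappa)=\min\{T,(\kappa T)^{1/d}\}.
\]
This takes at most $3C_1T$ rounds. Afterwards, member $1$ announces the message of highest priority among its cluster's own and those it has received. The cluster walks to the base named in it, a distance of at most $C_1T+1$. This ends the phase.

\begin{defi}\label{def:success}
A phase \emph{succeeds} if in Step 2 some cluster has $\kappa\geq2$ and $R(\kappa)\geq D$.
\end{defi}

In a successful phase, the cluster of highest priority in Step 2 also has $\kappa\geq2$ and $R(\kappa)\geq D$. Its message is then received at every base, so all agents end the phase at one point. We will show that a phase is likely to succeed once $T$ is a large multiple of $M$, whatever happened in earlier phases.

\medskip

Fix a level $j$ and condition on the clusters and crews after its roll call. For distinct active clusters $A$ and $B$, say that $A$ \emph{finds} $B$ if, in some attempt, $A$ has at least one searcher and a signpost of $B$ stands within distance $\rho_j$ of the base of $A$. In that case the message which $A$ follows in Step 1C has priority at least $U_B$. The event depends only on the coins of $A$ and $B$ and on the positions chosen by the signposts of $B$. In particular it is independent of the priorities. Put
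\[
\gamma=\frac{2^{-d}}{48},\qquad \eta=\left(1-\frac{1-e^{-\gamma}}{4}\right)^{s}.
\]

\begin{claim}\label{clm:find}
If the bases of $A$ and $B$ are at distance at most $r_j$, then $A$ fails to find $B$ with probability at most $\eta$. If $k_j>1$, this probability is also at most $\exp(-\gamma v_j^{1/4})$.
\end{claim}

\noindent\emph{Proof of Claim.}
Consider one attempt. With probability at least $1/4$, $A$ has a searcher and $B$ has a signpost. This is certain if $k_j>1$, since both crews then have at least two members. Given this event, $B$ has at least $k_j/3$ signposts. As $\rho_j\leq r_j$, the ball of radius $\rho_j$ about the base of $A$ lies inside the ball of radius $2r_j$ about the base of $B$. Each signpost lands in the smaller ball with probability $(\rho_j/2r_j)^d=2^{-d}v_j^{-1/2}$. So all of them miss it with probability at most
\[
\exp\left(-2^{-d}v_j^{-1/2}k_j/3\right)=\exp(-\gamma v_j^{1/4})\leq e^{-\gamma}.
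\]
The attempts are independent, and both assertions follow.

\medskip

We can now fix the constants. Let $p=2^{-d}/5$, and let $g$ be an integer with $(1-p)^g\leq p/2$. Choose $C_2$ so that, when $\R^d$ is tiled by a grid of half-open cubes of diameter $r$, any set of diameter at most $D$ meets at most $C_2(1+D^d/r^d)$ of them. Since $J\leq\log_2T$, there is a constant $C_3$ such that, for all $N\geq2$ and all phases,
\begin{equation}\label{eq:errors}
2(\log_2N)\,e^{-pN^{1/8}/(3g)}+(8J+9)\,T^{-2d}
+4\exp\left(-\gamma\left(2^{-d}\min\{N,T\}\right)^{1/4}\right)\leq\frac{C_3}{\min\{N,T\}}.
\end{equation}
None of these constants depends on $s$. Put
\[
K=\max\left\{2^{d+6},\ (2gC_2/p)^8,\ 2^{d+1}C_3\right\},
\]
and finally take $s$ so large that $\eta\leq\min\{p/(2g),\,2^{-d-2}/K\}$.

Let $m_j$ be the number of active clusters at the start of level $j$, before its roll call, and let $a_j=N/v_j$. Thus $m_0\leq a_0$.

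\begin{claim}\label{clm:level}
Suppose that $T\geq KM$, $N\geq K$, $j<J$ and $a_j\geq N^{1/8}$. Conditional on any history for which $m_j\leq a_j$, we have $m_{j+1}\leq a_{j+1}$ with probability at least $1-2e^{-pN^{1/8}/(3g)}$.
\end{claim}

\noindent\emph{Proof of Claim.}
Condition also on the roll call. Tile $\R^d$ by cubes of diameter $r_j$. Within each cube, divide the clusters which are still active into \emph{blocks} of $g$ clusters, leaving fewer than $g$ over. Since $T\geq KD^d/N$, we have $D^d/r_j^d=D^d/(Tv_j)\leq a_j/K$. The number $Z$ of clusters left over therefore satisfies
\[
Z\leq gC_2\left(1+\frac{a_j}{K}\right)\leq pa_j,
\]
because both $a_j$ and $K$ are at least $2gC_2/p$.

Call a cluster \emph{high} if its priority exceeds $1-p$. Call a block \emph{good} if its cluster of highest priority is high and is found by all the other clusters in the block. By Claim \ref{clm:find}, a block fails to be good with probability at most $(1-p)^g+g\eta\leq p$. Whether a block is good depends only on the random choices of its own clusters, so these events are independent.

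Let $X$ be the number of high clusters and $Y$ the number of blocks which are not good. Every cluster in a good block walks to the base of some high cluster. Every other cluster contributes at most one further destination. Hence
\[
m_{j+1}\leq X+gY+Z.
\]
Now $\E[X]\leq pa_j$ and $\E[Y]\leq pa_j/g$. By \eqref{eq:chernoff}, both $X\leq2pa_j$ and $gY\leq2pa_j$ hold, except with probability at most $2e^{-pa_j/(3g)}$. In that case $m_{j+1}\leq5pa_j=a_{j+1}$, as claimed.

\begin{claim}\label{clm:phase}
If $T\geq KM$ then, conditional on any outcome of the earlier phases, phase $T$ fails with probability at most $\min\{2^{-d-1},\,K/\min\{N,T\}\}$.
\end{claim}

\noindent\emph{Proof of Claim.}
Suppose first that $N<K$, so that only the bound $2^{-d-1}$ needs proof. Here $T\geq D^d$, and so $r_0\geq D$. Nobody retires at level $0$, since $k_0<1$. With probability at least $1-K\eta$, the cluster of highest priority is found by all the others, and from then on there is a single cluster. Its crew in Step 2 has $\kappa\geq2$ with probability at least $1-T^{-2d}$, and $R(\kappa)\geq r_0\geq D$. So the phase fails with probability at most $K\eta+T^{-2d}\leq2^{-d-1}$.

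Now let $N\geq K$, and let $j^*$ be the largest $j\leq J$ with $v_j\leq N$. Either $j^*=J$, in which case $r_{j^*}=T$ and $v_{j^*}\geq T$, or else $v_{j^*}>2^{-d}N$ and $r_{j^*}^d>2^{-d}NT\geq D^d$. In both cases
\begin{equation}\label{eq:jstar}
r_{j^*}\geq D,\qquad v_{j^*}\geq2^{-d}\min\{N,T\}\geq64,\qquad k_{j^*}>1.
\end{equation}

Apply Claim \ref{clm:level} in turn to the levels $j<j^*$ with $a_j\geq N^{1/8}$, of which there are at most $\log_2N$. At later levels, use the fact that $m_j$ cannot increase. We find that, except with probability at most $2(\log_2N)e^{-pN^{1/8}/(3g)}$,
\begin{equation}\label{eq:few}
m_j\leq\max\{a_j,N^{1/8}\}\qquad\text{for all }j\leq j^*.
\end{equation}

Next we count the agents which retire at levels $0,\dots,j^*$. A cluster retires at level $j$ either because it has fewer than $k_j$ members, or because it has enough but is undercounted. If \eqref{eq:few} holds, the number of agents lost for the first reason is at most
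\[
\sum_{j\leq j^*}k_j\left(a_j+N^{1/8}\right)
\leq\frac N{16}\sum_{j\geq0}v_j^{-1/4}+\frac{N^{1/8}}{16}\sum_{j\leq j^*}v_j^{3/4}
\leq\frac N4+\frac{N^{1/8}}{16}\cdot2N^{3/4}\leq\frac{3N}8.
\]
Here we used $v_{j+1}\geq4v_j$ and $v_{j^*}\leq N$. Since $k_j\leq T^d$, Claim \ref{clm:roll} shows that the expected number lost for the second reason is at most $(J+1)T^{-2d}N$. By Markov's inequality it is at most $N/8$, except with probability at most $8(J+1)T^{-2d}$. Outside these exceptional events, at least $N/2$ agents are still active after the roll call of level $j^*$.

At that level any two bases are within distance $r_{j^*}$, by \eqref{eq:jstar}. Let $B$ be the active cluster of highest priority. By Claim \ref{clm:find}, the expected number of agents in the other active clusters which fail to find $B$ is at most $N\exp(-\gamma v_{j^*}^{1/4})$. So there are at most $N/4$ such agents, except with probability at most $4\exp(-\gamma v_{j^*}^{1/4})$. All other active agents end the level at the base of $B$.

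Consequently some cluster has at least $N/4$ members at the start of Step 2. Except with probability at most $T^{-2d}$, its crew has size $\kappa\geq\min\{N/4,T^d\}$. Then $\kappa\geq2$ and $\kappa T\geq D^d$. As $T\geq D$, the phase succeeds. By \eqref{eq:errors} and \eqref{eq:jstar}, the exceptional probabilities add up to at most $C_3/\min\{N,T\}$. Since $\min\{N,T\}\geq K\geq2^{d+1}C_3$, the claim follows.

\medskip

We can now prove (i). Let $T_0$ be the first phase parameter with $T_0\geq KM$, so that $T_0=O(M)$. Phase $2^{dl}T_0$ ends by time $O(2^{dl}M)$. By Claim \ref{clm:phase}, the probability that the $l$ phases immediately before it all fail is at most $2^{-(d+1)l}$. Summing over $l\geq0$, the first successful phase ends at expected time $O(M)$. Moreover, phase $T_0$ itself fails with probability at most $K/\min\{N,D\}$.

\medskip

For (ii), suppose first that the agents are told $D$. An agent stops at the end of a phase if the message it followed in Step 2 has $\kappa\geq2$ and $R(\kappa)\geq D$. In a successful phase this applies to every agent, and in any other phase to none.

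Suppose instead that the initial visibility graph is connected. Append the following test to each phase. Each cluster draws a uniform label $V\in[0,1]$, and its members walk back to their own starting points. This takes $O(T)$ rounds, since Steps 1 and 2 of all phases so far have displaced them by $O(T)$. Each agent displays priority $V$ in one round and $-V$ in the next, listening to its unit ball. It \emph{objects} if in either round it receives a priority higher than its own. The members return to their base and share any objections, and the cluster stops if there are none. If there is only one cluster, nobody objects. Otherwise, by connectivity, every cluster has a member with an initial neighbor in another cluster. The labels are a.s.\ distinct, so this member objects. Hence the agents stop together, no later than the end of the first successful phase.

\medskip

It remains to show that silent agents can simulate one round of signalling in $O(1)$ rounds. Let agent $a$ be at $x^a$, and let $1-\mu_a$ be the largest distance from $x^a$ to a location it sees, its own included. Thus $0<\mu_a\leq1$. During the simulation $a$ will stay within $\mu_a/3$ of $x^a$. Two agents initially at distance $\delta<1$ then stay within $\delta+2(1-\delta)/3<1$ of each other.

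Every agent encodes its message, or the fact that it has none, by a fixed number $q$ of vectors $w_1,\dots,w_q$. Here $w_1$ is a unit vector, a number $t$ is encoded as $tw_1$, and a point $y$ as $y-x^a$. The agent puts $m_0^a=0$ and $m_l^a=\theta_aw_l$, where $\theta_a>0$ is so small that $|m_l^a|\leq\mu_a/6$ for all $l$. It draws $u^a$ uniformly from $B_{\mu_a/6}(0)$. In consecutive rounds it visits the points $y_0^a,\dots,y_q^a,z^a,c^a$ defined in \eqref{eq:dance}, and then returns to $x^a$.

Meanwhile it records what it sees in each of these $q+3$ rounds. It lists all ways of choosing one location from each record so that the linear relation \eqref{eq:check} holds. By Lemma \ref{lem:decode}, a.s.\ every sequence on the list was traced by a single agent $b$, and the sequences of all its neighbors are on the list. From such a sequence it recovers
\[
x^b=\tfrac12(y_0^b+z^b),\qquad m_l^b=y_l^b-y_0^b,\qquad \theta_b=|m_1^b|,
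\]
and hence the position and message of $b$, in its own coordinates. After discarding those $b$ with $|x^b-x^a|\geq1$, it can work out what it would have received under Assumption 4.
\end{proof}

\begin{rem}\label{rem:connected}
A connected configuration of $N$ agents has diameter less than $N$. Let $D$ be the larger of this diameter and $1$. In the plane we then have $M\leq2D$, which gives consequence (b) of the Introduction.
\end{rem}

\begin{rem}\label{rem:sphere}
Question 3.5 of \cite{HMZ} concerns agents on a $2$-sphere of radius $n\geq1$. For signalling agents which know $n$, the proof applies with $d=2$ and $D=\pi n$, and with caps in place of balls. Indeed, the exponential map at any point is $1$-Lipschitz and takes discs onto caps of the same radius. It therefore carries over the sweeps, the points $y_\sigma$, and the cover by $C_2(1+D^2/r^2)$ sets of diameter at most $r$. The area of a cap of radius $r$, divided by $r^2$, is non-increasing in $r$, so the landing probability in Claim \ref{clm:find} is still at least $(\rho_j/2r_j)^2$. No other geometry was used. Such agents can thus meet and stop in expected time $O(n+n^2/N)$ from any configuration on the sphere.
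\end{rem}

\section{A matching lower bound}\label{sect:lower}

The lower bound holds for much more powerful agents. They may have labels, a common compass and shared randomness, they may know all the parameters, and neighbors may exchange any amount of information. What matters is that they have no absolute positions and leave no marks behind them.

\begin{defi}\label{def:local}
A \emph{local algorithm} has a random seed, independent of the initial positions. Given the seed, any subset $S$ of the agents and their initial positions, it determines (measurably) trajectories of speed at most one, called the \emph{run} of $S$. We require the following.

(i) Translating the initial positions translates the run.

(ii) Let $S'\subset S$. If, in the run of $S$, all distances between $S'$ and $S\setminus S'$ exceed one throughout $[0,t]$, then on $[0,t]$ the agents of $S'$ move as in the run of $S'$ alone.
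\end{defi}

This covers both models of Section \ref{sect:upper}, when the orientations of the agents and the order in which tied messages are preferred are fixed independently of the positions. The proof below is a tree-counting argument of the kind familiar from subcritical random graphs.

\begin{theorem}\label{thm:lower}
Let $N\geq2$ agents be placed independently and uniformly in a ball of radius $n$ in $\R^d$. For every local algorithm and every $t\geq0$,
\[
\Prob(\tau\leq t)\leq\left(\frac{3^dN(t+1)}{n^d}\right)^{N-1}.
\]
\end{theorem}

\begin{proof}
Fix the seed. A \emph{contact} is a pair of agents, together with an integer time at which their distance is at most $3$. Order the contacts by time, breaking ties by a fixed order on the pairs. In the run of a set $S$, go through the contacts in order, and keep each one which joins two different components of the graph formed by those already kept. If this produces a spanning tree of $S$, call that tree, with the times written on its edges, the \emph{history} of the run.

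For a tree $F$ on $S$ with times on its edges, let $E(F)$ be the set of initial configurations of $S$ with history $F$. This set is invariant under translations. Let $\mu(F)$ be the Lebesgue measure, in $(\R^d)^{|S|-1}$, of the slice of $E(F)$ in which a chosen agent starts at the origin. It does not depend on the agent chosen, because passing from one choice to another is a linear map of determinant $\pm1$. We claim that
\begin{equation}\label{eq:tree}
\mu(F)\leq(3^d\omega)^{|S|-1}.
\end{equation}

For $|S|=1$ both sides equal $1$. Otherwise let the last edge of $F$ join $a$ and $b$ at time $l$. Removing it leaves trees $F_1$ and $F_2$ on sets $S_1\ni a$ and $S_2\ni b$. Consider a configuration in $E(F)$. No contact between $S_1$ and $S_2$ precedes this edge, since the first such contact is always kept. So the distances between $S_1$ and $S_2$ exceed $3$ at times $0,\dots,l-1$, and if $l\geq1$ they exceed $1$ throughout $[0,l]$. Up to time $l$, each of $S_1$ and $S_2$ therefore moves as in its own run, and those runs have histories $F_1$ and $F_2$.

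Let $a$ start at the origin. Describe the configuration by the initial positions of $S_1$, the initial positions of $S_2$ relative to $b$, and the initial position $x$ of $b$. The first two of these determine the displacements of $a$ and $b$ at time $l$. The contact at time $l$ then confines $x$ to a ball of radius $3$. By Fubini's theorem, $\mu(F)\leq3^d\omega\,\mu(F_1)\mu(F_2)$, and \eqref{eq:tree} follows by induction.

Given the position of one agent, the other $N-1$ positions have joint density at most $(\omega n^d)^{-(N-1)}$. So by \eqref{eq:tree}, each history has probability at most $(3/n)^{d(N-1)}$. If $\tau\leq t$, then all pairs are in contact at time $\lfloor\tau\rfloor$, and the run has a history with all times at most $t$. By Cayley's formula there are at most $N^{N-2}(t+1)^{N-1}$ such histories. A union bound completes the proof.
\end{proof}

\begin{cor}\label{cor:tight}
(i) For every local algorithm, $N\geq2$ and $D\geq1$, there is a configuration of $N$ agents with diameter at most $D$ on which $\E[\tau]=\Omega(D+D^d/N)$.

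(ii) Let $n\to\infty$ and $N=N(n)\to\infty$, and place $N$ agents independently and uniformly in a ball of radius $n$. Then a.a.s.\ $\tau=O(n+n^d/N)$ for the algorithm $\mathcal A$, and a.a.s.\ $\tau=\Omega(n+n^d/N)$ for every local algorithm. In particular, meeting a.a.s.\ in time linear in $n$ is possible if and only if $\liminf N/n^{d-1}>0$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:lower}, a random configuration in a ball of radius $n$ satisfies
\[
\tau>\frac{n^d}{2\cdot3^dN}-1
\]
with probability at least $1-2^{-(N-1)}$. Also, $\tau$ is always at least half the initial diameter. For (i), take $n=D/2$ and average over the configuration, or take any configuration of diameter exactly $D$, whichever gives the larger bound. For (ii), note that the diameter a.a.s.\ lies between $n$ and $2n$, and apply Theorem \ref{thm:main} with $D=2n$.
\end{proof}

\section{Comments and Questions}\label{sect:discuss}

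Theorem \ref{thm:main} lets us dispense with messages, or charge for computation, but not both at once. Hegarty, Martinsson and Zhelezov expected that doing both would rule out linear time, even for approximate rendezvous. In \cite[Section 3]{HMZ} they conjecture that non-communicating agents, with storage ignored, need time $\Omega(n\log n)$ to contract a random connected configuration in a disc of radius $n$ into a disc of radius $o(n)$. For randomised agents which can count rounds and track their own positions, this is not so. The reason is that each agent can survey the disc by itself, using the others only as landmarks.

\begin{prop}\label{prop:survey}
Consider silent agents in the plane, with orientations independent of their positions, restricted to $O(1)$ operations per round. Suppose that looking places an unordered list of the visible locations in memory, and that reading one entry counts as an operation. There are an algorithm and a constant $C_4$ with the following property. If $C_4n^2\log n\leq N\leq n^{11/5}$ and $N$ agents are placed independently and uniformly in a disc of radius $n$, then a.a.s.\ they all stop within distance $O(\sqrt n)$ of its center by time $O(n)$.
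\end{prop}

\begin{proof}
Each agent joins one of two teams at random. In phase $T=2,4,8,\dots$ the teams take turns to explore, while the other team rests at its starting points. Put $L=\lceil\sqrt T\rceil$. On a common timetable, each explorer visits the points with coordinate $lT/L$, $|l|\leq L$, on each of its two axes. At each such point it looks, takes a uniformly random step in $B_{1/2}(0)$, and looks again. It then spends $L$ rounds comparing all pairs of entries from the two lists, and calls the point \emph{inhabited} if they have a common entry. If it runs out of time for any comparison, it keeps to the timetable but discards the results of the phase. A phase takes $O(T)$ rounds.

As long as everybody follows the timetable, a common entry is a.s.\ a resting agent, so an inhabited point is at distance less than one from the disc. Conversely, the disc is a union of $O(n^2)$ sets of diameter less than $1/2$ and area $\Omega(1)$. For large $C_4$, a.a.s.\ each of these contains starting points of both teams. Then every completed comparison at a point of the disc shows that point to be inhabited.

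An agent is \emph{satisfied} in the first phase in which it completes all its comparisons and finds its four outermost points uninhabited. Each of its axes meets the disc in a chord. Increasing the radius by one extends a chord by at most $\sqrt{2n+1}$ at each end. So the outermost inhabited points locate the ends of both chords to within $O(\sqrt n+\sqrt T)$, and the midpoints give the two coordinates of the center to the same accuracy. The agent keeps to the timetable for two more phases, then walks to this estimate and stops.

One of the two chords has length at least $\sqrt2\,n$, so nobody is satisfied while $T<n/\sqrt2$. For large $n$, it follows that nobody leaves the timetable before the end of the first phase $T_1$ with $T_1\geq2n+1$. The displacements prescribed by the timetable are independent of the starting points. Hence the number of other agents in any list is stochastically dominated by $\mathrm{Bin}(N,n^{-2})$. By \eqref{eq:chernoff} and a union bound, a.a.s.\ all lists in phase $T_1$ have length $O(n^{1/5})$, and each comparison takes $O(n^{2/5})=o(\sqrt{T_1})$ rounds. The outermost points in that phase are at distance at least one from the disc. So every agent is satisfied by phase $T_1=O(n)$, and the result follows.
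\end{proof}

This argument depends on the shape and density of the configuration, and it does not bring the agents to a single point. The general problem remains open.

\begin{question}
\emph{Can silent agents which pay for every location they read meet in expected time $O(D+D^d/N)$ from every configuration, say when $N$ is at most polynomial in $D$?}
\end{question}

The common starting time is used twice in the proof of Theorem \ref{thm:main}. In Step 1 it ensures that signposts are in place while searchers pass, and in Step 2 it ensures that every solitary agent is at home when it is called for. The second use looks harder to remove. A solitary agent which is away for a fixed fraction of the time may be missed by several sweeps in a row.

\begin{question}
\emph{What is the optimal meeting time if an adversary chooses when each agent starts, and time is counted from the last start?}
\end{question}

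Our agents also need enough memory to find their way back to a base.

\begin{question}
\emph{What is the optimal meeting time, over all configurations with given $N$ and $D$, for agents with a bounded number of internal states?}
\end{question}

Finally, the configurations in Section \ref{sect:lower} fill a ball, and thinner ones may be easier. Suppose that a planar configuration would be connected if the visibility range were $\ell\geq1$. In that setting, the optimal worst-case time for one agent to wake all the others is of order $D+\ell^2\log(D/\ell)$ \cite{GHLM}. For rendezvous, Remark \ref{rem:connected} settles the case $\ell=1$.

\begin{question}
\emph{Can agents with unit visibility meet in expected time $O(D+\ell^2)$ from every such configuration?}
\end{question}

\end{document}
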